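# Worst-Case Loss of Hybrid Partial Decode-and-Forward for Lossy Transmission over the Gaussian Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Gaussian source is to be reproduced under squared-error distortion across a Gaussian relay channel, with jointly Gaussian side information at the relay only. First, a lower bound on the distortion is derived. It strictly exceeds the cut-set bound whenever all three links are present and the side information is imperfect. The bound is then applied to the hybrid partial joint decode-and-forward (hpjDF) scheme of Gündüz, Erkip, Goldsmith and Poor. With $b\ge1$ channel uses per source sample, the worst-case ratio of the hpjDF distortion to the minimum distortion is shown to be exactly $2^b$. For $b=1$, the largest possible improvement over hpjDF is therefore a factor of two (3 dB). The cut-set bound cannot give this result, as the worst-case ratio of hpjDF to that bound for $b=1$ is shown to be exactly $9/4$. When the destination also has jointly Gaussian side information, the minimum distortion is determined within a factor of $(9/4)^b$ for $b\ge1$.

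## I. Introduction

A sensor that acts as a relay for a neighbor often has its own measurement of the quantity being reported. It can spend its power on forwarding what it hears, as in the classical relay channel [1], or on describing what it measures. Gündüz, Ng, Erkip and Goldsmith [2] studied this tradeoff for Gaussian sources and channels. Gündüz, Erkip, Goldsmith and Poor [3] added joint source-channel decode-and-forward (jDF), in which the measurement also helps the relay to decode; the lossless counterpart is developed in [4]. Their most general scheme, hybrid partial jDF (hpjDF), superimposes jDF, a description of the relay's measurement, and direct transmission. Its distortion was found numerically to be near the cut-set bound in many settings. This leaves open how much an arbitrary code can gain over it.

Without side information the problem is one of channel coding, and the better of decode-and-forward (DF) and direct transmission is within half a bit of the cut-set bound [5]. Upper bounds on capacity below the cut-set bound are also known [6]–[8]. For a cascade of noiseless links, a constant sum-rate gap for reproducing a Gaussian sum is given in [9]. To our knowledge, the cut-set bound has remained the best general lower bound for the model of [2], [3]. Side information introduces a difficulty that is absent in channel coding. A description of the relay's measurement also describes the measurement noise, and as a result the two terms whose maximum forms the cut-set bound appear as a sum in the achievable distortion.

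In this paper, we find the exact worst-case loss of hpjDF when the destination has no side information and there are $b\ge1$ channel uses per sample. The loss is $2^b$, or half a bit per channel use. For $b=1$ the gap between hpjDF and the cut-set bound approaches $9/4$, so a stronger lower bound is needed. We obtain one by charging the multiple access cut for both the receiver noise and the measurement noise that the relay passes on. The same bound gives an approximation within $(9/4)^b$, for $b\ge1$, when the destination has jointly Gaussian side information.

The channel part of our bound uses the single-letterization of El Gamal, Gohari and Nair [8], conditioned on the side information, and evaluates it with the coupling of Bai, Wu and Özgür [10]. We claim no new bound on channel capacity. The source part works with the error covariance matrix, as is common in Gaussian multiterminal source coding [11]. The contributions are the resulting joint source-channel bound and the exact constants.

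## II. System Model

Let $\{(S_{1,i},S_{2,i})\}$ be independent and identically distributed Gaussian pairs with zero means, unit variances and correlation coefficient $\rho$, where $|\rho|<1$. We write $\varepsilon\triangleq1-\rho^2$ and $S^m\triangleq(S_1^m,S_2^m)$. At time $k=1,\dots,n$, the relay and the destination receive
$$Y_{r,k}=\sqrt\alpha\,X_{1,k}+Z_{r,k},\qquad Y_k=X_{1,k}+X_{2,k}+Z_k .$$
The noise variables are standard Gaussian, independent of each other and of the sources.

The source input $X_1^n$ is a function of $S_1^m$, and the relay input $X_{2,k}$ is a function of $(S_2^m,Y_r^{k-1})$. Their expected powers, averaged over time, are at most $P$ and $Q$. In the notation of [3], $P=P_1$ and $Q=\beta P_2$. The destination forms $\hat S_1^m$ from $Y^n$. It has no side information except in Section IV-C.

*Definition 2.1:* The distortion of a code is $D=\frac1m\sum_{i=1}^mE(S_{1,i}-\hat S_{1,i})^2$. The minimum distortion $D_{\min}$ is the infimum of $D$ over all codes with $n/m=b$.

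Logarithms are natural. We set
$$a\triangleq\alpha P,\qquad M\triangleq1+P+Q,\qquad M_\xi\triangleq M+2\xi\sqrt{PQ},$$
and note that $M_\xi<2M$ for $0\le\xi\le1$. The cut-set bound [2], [3] is
$$D_{\min}\ge D_{cs}\triangleq\min_{0\le\xi\le1}\max\left\{\frac{\varepsilon}{(1+(1-\xi^2)(P+a))^b},\ \frac1{M_\xi^b}\right\}.\tag{1}$$

## III. A Joint Source-Channel Lower Bound

For $p\ge0$ and $0<s\le1$, define
$$\Gamma(p,s)\triangleq\inf_{0\le c<1}\frac{1-c^2s+p\,(1+\alpha-2c\sqrt{\alpha s})}{1-c^2}.\tag{2}$$
Taking $c=0$ gives $\Gamma(p,s)\le1+(1+\alpha)p$. Let $\omega\triangleq\max\{1,\alpha\}$. Since $(c-\sqrt\alpha)^2\ge0$ and $(1-c\sqrt\alpha)^2\ge0$, we have $1+\alpha-2c\sqrt{\alpha s}\ge\omega(1-c^2)$. Hence
$$\Gamma(p+z,s)\ge\Gamma(p,s)+\omega z\qquad\text{for }z\ge0.\tag{3}$$
In particular, $\Gamma(p,s)\ge\Gamma(0,s)=1$.

**Theorem 3.1:** Let $b>0$. For every code there exist $\xi\in[0,1]$ and $s\in[1/M_\xi,1]$ such that, with $g=\Gamma((1-\xi^2)P,s)$, its distortion satisfies
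$$D\ge\frac{\eta}{(sM_\xi)^b}+\varepsilon\left(1-\frac{\eta}{(sM_\xi)^b}\right)\frac{1-\eta}{g^b-\eta}\qquad\text{for all }0\le\eta<1.\tag{4}$$

The choices $\eta=0$ and $\eta\to1$ already imply (1). The parameter $s$ decreases as the relay forwards more of its receiver noise. The theorem follows immediately from the next two lemmas.

**Lemma 3.1:** If $I(S_1^m;Y^n|S_2^m)\le\frac m2\log G_1$ and $I(S^m;Y^n)\le\frac m2\log G_2$, then for $0\le\eta<1$,
$$D\ge\frac\eta{G_2}+\varepsilon\left(1-\frac\eta{G_2}\right)\frac{1-\eta}{G_1-\eta}.$$

*Proof:* By continuity we may assume $G_1>1$ and $\eta>0$. Let $K$ be the covariance matrix of the error in the conditional mean estimate of $(S_{1,i},S_{2,i})$ from $Y^n$, averaged over $i$. Then $D\ge K_{11}$. The maximum entropy property of the Gaussian distribution and concavity give
$$h(S^m|Y^n)\le\tfrac m2\log\big((2\pi e)^2\det K\big),\qquad h(S_1^m|S_2^m,Y^n)\le\tfrac m2\log\frac{2\pi e\det K}{K_{22}}.$$
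The first bound shows that $K$ is nonsingular. The second is obtained by subtracting $K_{12}/K_{22}$ times the second error from the first error.

The matrix $K$ is dominated by the source covariance matrix in the positive semidefinite order. We can therefore write
$$K^{-1}=\frac1\varepsilon\begin{bmatrix}1+t_1&q-\rho\\ q-\rho&1+t_2\end{bmatrix},\qquad t_1,t_2\ge0,\quad q^2\le t_1t_2 .$$
The two entropy bounds become
$$G_2\ge G_0\triangleq\frac{(1+t_1)(1+t_2)-(\rho-q)^2}{\varepsilon},\qquad G_1\ge1+t_1,$$
and we have $K_{11}=(1+t_2)/G_0$.

Let $\ell=(G_1-1)/(1-\eta)$, so that $\ell-t_1\ge\eta\ell>0$. By the Cauchy–Schwarz inequality,
$$\rho^2\le\big(|\rho-q|+\sqrt{t_1t_2}\big)^2\le\big[(\rho-q)^2+(\ell-t_1)t_2\big]\frac{\ell}{\ell-t_1}.$$
It follows that
$$(1+\ell)K_{11}-\varepsilon=\frac{(\ell-t_1)(1+t_2)+(\rho-q)^2}{G_0}\ge\frac{(\ell-t_1)(\ell+\rho^2)}{\ell\,G_0}\ge\frac{\eta\,(1+\ell-\varepsilon)}{G_2}.$$
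Dividing by $1+\ell=(G_1-\eta)/(1-\eta)$ completes the proof. ∎

**Lemma 3.2:** For every code there exist $\xi\in[0,1]$ and $s\in[1/M_\xi,1]$ such that
$$I(S^m;Y^n)\le\tfrac n2\log(sM_\xi),\qquad I(S_1^m;Y^n|S_2^m)\le\tfrac n2\log\Gamma((1-\xi^2)P,s).$$

*Proof:* For random sequences let $\langle A,B\rangle=\frac1n\sum_kE[A_kB_k]$, with norm $\|\cdot\|$. Let $\kappa X_2$ be the orthogonal projection of $X_1$ on $X_2$, and put $X'=X_1-\kappa X_2$. Define $\xi\in[0,1]$ by $\xi^2P=\|\kappa X_2\|^2$, with $\xi=0$ if $P=0$. Then
$$\|X'\|^2\le p\triangleq(1-\xi^2)P,\qquad\|Y\|^2\le M_\xi .$$

Let $h_0=\frac12\log2\pi e$, and define $s$ by
$$h(Y^n|S^m)=nh_0-\tfrac n2\log s.$$
Conditioning further on $Z_r^n$ shows that $s\le1$. The bound on $\|Y\|^2$ gives the first inequality of the lemma, and hence $s\ge1/M_\xi$.

For the second inequality, follow [8] and put $V_k=(S_2^m,Y_r^{k-1},Y_{k+1}^n)$ and $W_k=(V_k,S_1^m)$. The output entropies below are finite, since every output has finite power and contains fresh Gaussian noise. Telescoping $h(Y_r^k,Y_{k+1}^n|S_2^m)$ over $k=0,\dots,n$ gives
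$$h(Y^n|S_2^m)-h(Y_r^n|S_2^m)=\sum_k\big[h(Y_k|V_k)-h(Y_{r,k}|V_k)\big].\tag{5}$$
The same identity holds with $S^m$ and $W_k$ in place of $S_2^m$ and $V_k$. Both inputs at time $k$ are functions of $W_k$, and $Z_k$ is independent of $(W_k,Z_{r,k})$. That identity therefore reads
$$-\tfrac n2\log s=\sum_kr_k,\qquad r_k\triangleq h_0-h(Z_{r,k}|W_k)\ge0.\tag{6}$$

We now couple the two noises as in [10]. Given $W_k$, the variable $Z_{r,k}$ has a density $f$ and a continuous distribution function $F$. Let $T_k=\Phi^{-1}(F(Z_{r,k}))$, where $\Phi$ and $\phi$ are the standard Gaussian distribution function and density. Then $T_k$ is standard Gaussian and independent of $W_k$. For each fixed value of $W_k$,
$$E[T_kZ_{r,k}]=\int E\big[T_k\mathbf 1\{Z_{r,k}>z\}\big]dz=\int\phi\big(\Phi^{-1}(F(z))\big)dz\ge E\frac{\phi(T_k)}{f(Z_{r,k})}\ge e^{h(f)-h_0},$$
where the last step is Jensen's inequality. Averaging over $W_k$ and $k$, and using Jensen's inequality and (6), we get
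$$\langle T,Z_r\rangle\ge\sqrt s.\tag{7}$$

Fix $0\le c<1$, and put
$$\tilde Z_k=cT_k+\sqrt{1-c^2}\,Z_k,\qquad\tilde Y_k=X_{1,k}+X_{2,k}+\tilde Z_k .$$
The variable $\tilde Z_k$ is standard Gaussian and independent of $W_k$. Thus $(V_k,\tilde Y_k)$ has the same distribution as $(V_k,Y_k)$, and the $k$th term of (5) equals
$$h(\tilde Y_k|Y_{r,k},V_k)-h(Y_{r,k}|\tilde Y_k,V_k).$$
The second of these entropies satisfies
$$\begin{aligned}h(Y_{r,k}|\tilde Y_k,V_k)&\ge h(Z_{r,k}|\tilde Z_k,W_k)\\&=h(Z_{r,k}|W_k)+h(\tilde Z_k|Z_{r,k},W_k)-h(\tilde Z_k|W_k)\\&=h_0-r_k+\tfrac12\log(1-c^2).\end{aligned}\tag{8}$$

For the first, take $\lambda\ge0$ and let
$$N_k=(1-\lambda\sqrt\alpha)X'_k+\tilde Z_k-\lambda Z_{r,k}.$$
Since $X_{2,k}$ is a function of $V_k$, the difference $\tilde Y_k-N_k$ is a function of $(Y_{r,k},V_k)$. Hence $h(\tilde Y_k|Y_{r,k},V_k)\le h(N_k)$. The variable $X'_k$ is independent of $\tilde Z_k$, and by the strict causality of the relay it is also independent of $Z_{r,k}$. By (7),
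$$\|N\|^2\le(1-\lambda\sqrt\alpha)^2p+1+\lambda^2-2\lambda c\sqrt s.$$
With $\lambda=(\sqrt\alpha\,p+c\sqrt s)/(1+\alpha p)$, this gives
$$(1+\alpha p)\|N\|^2\le1-c^2s+p\,(1+\alpha-2c\sqrt{\alpha s}).\tag{9}$$

By (6) and (8), the right side of (5) is at most $\frac n2\log\frac{\|N\|^2}{s(1-c^2)}$. We also have
$$h(Y_r^n|S_2^m)\le\sum_kh(\sqrt\alpha X'_k+Z_{r,k})\le nh_0+\tfrac n2\log(1+\alpha p).$$
Adding these two bounds and subtracting $h(Y^n|S^m)$, we find
$$I(S_1^m;Y^n|S_2^m)\le\frac n2\log\frac{(1+\alpha p)\|N\|^2}{1-c^2}.$$
Using (9) and taking the infimum over $c$ completes the proof. ∎

## IV. The Worst-Case Loss

### A. Hybrid Partial jDF

The hpjDF scheme [3, Sec. IV-D] has three parameters $\theta,\gamma,\xi\in[0,1]$. The jDF layer uses powers $\theta P$ and $\gamma Q$, with correlation coefficient $\xi$. The remaining relay power carries a quantized version of $S_2$, and the remaining source power carries a direct layer. Define
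$$u=1+(1-\theta)P,\qquad w=1+P+\gamma Q+2\xi\sqrt{\theta\gamma PQ},$$
$$v=\varepsilon+\rho^2\Big(\frac{w}{w+(1-\gamma)Q}\Big)^b,\qquad\chi=1+\frac{(1-\xi^2)\theta a}{1+(1-\theta)a}.$$

The quantized $S_2$ is decoded first, and leaves $S_1$ with conditional variance $v$. The jDF layer then delivers a Gaussian quantization of $S_1$ with noise variance $\sigma_q^2$. With the direct layer treated as noise, the relay and destination conditions of [3, Theorem 3.1] are
$$1+\varepsilon/\sigma_q^2\le\chi^b,\qquad1+v/\sigma_q^2\le(w/u)^b.$$
Finally, the direct layer divides the distortion $(1/v+1/\sigma_q^2)^{-1}$ by $u^b$. The scheme thus achieves
$$\frac1{D(\theta,\gamma,\xi)}=\min\left\{\frac{w^b}{v},\ u^b\Big(\frac1v+\frac{\chi^b-1}{\varepsilon}\Big)\right\}.\tag{10}$$
Let $D_{hp}$ be the minimum of $D(\theta,\gamma,\xi)$. Hybrid jDF is the case $\theta=1$, partial jDF is the case $\gamma=1$, and jDF is the case $\theta=\gamma=1$.

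No expression for hpjDF is printed in [3]. We have derived (10) from the description given there, and it corrects three slips in the printed special cases. The rate of the quantized $S_2$ must count the coherent part of the interference, the hybrid jDF distortion must contain $1/v$ in place of $v$, and the destination constraint of partial jDF must contain $\theta P$ in place of $P$.

For $1\le u\le1+P$, define
$$x_u\triangleq\frac{1+\alpha(u-1)}{1+a},\qquad\Delta(u,t)\triangleq x_u^b\Big(\frac\varepsilon{u^b}+\frac{\rho^2}{t^b}\Big).$$

**Lemma 4.1:** For $b>0$,
$$\min_u\Delta(u,M_1)\le D_{hp}\le\max\Big\{M^{-b},\ \min_u\Delta(u,M)\Big\}.$$

*Proof:* Note that $\chi\le1/x_u$, with equality for $\xi=0$.

Let $D=D(\theta,\gamma,\xi)$. Since $w^b\ge v/D$, we have $v\ge\varepsilon+\rho^2v/(DM_1^b)$. The second term of (10) then gives
$$\frac{\varepsilon}{u^bD}\le\frac\varepsilon v+\chi^b-1\le x_u^{-b}-\frac{\rho^2}{DM_1^b},$$
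which is the lower bound.

For the upper bound, fix $u$ and let $D^*=\max\{M^{-b},\Delta(u,M)\}$. The choice $\theta=\gamma=0$ achieves $\Delta(1+P,M)$, so we may assume that $D^*$ is smaller than this value. Set $\xi=0$. As $\gamma$ goes from 0 to 1, the quantity $v/w^b=\varepsilon/w^b+\rho^2/M^b$ goes from $\Delta(1+P,M)$ to $M^{-b}$. Choose $\gamma$ so that it equals $D^*$. Then $\varepsilon/v=1-\rho^2/(D^*M^b)$, and the second term of (10) is
$$\frac{u^b}\varepsilon\Big(x_u^{-b}-\frac{\rho^2}{D^*M^b}\Big)\ge\frac1{D^*}.\qquad∎$$

### B. The Exact Worst-Case Ratio

Restricting Lemma 4.1 to $u=1+P$ and $u=1$ gives $D_{hp}\le\bar D$, where
$$\bar D\triangleq\max\left\{\frac1{M^b},\ \min\Big\{\frac{\varepsilon}{(1+P)^b}+\frac{\rho^2}{M^b},\ \frac{\varepsilon+\rho^2/M^b}{(1+a)^b}\Big\}\right\}.$$
These two choices are the separation-based source cooperation of [2] and hybrid jDF, both without beamforming.

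**Theorem 4.1:** Let $b\ge1$. For all $P,Q,\alpha\ge0$ and $|\rho|<1$,
$$2^{-b}\bar D\le D_{\min}\le D_{hp}\le\bar D.$$
Moreover, the supremum of $D_{hp}/D_{\min}$ over these parameters is exactly $2^b$.

The proof uses two lemmas. The first reduces (4) to a condition that does not involve $\xi$, $\rho$ or $b$.

**Lemma 4.2:** Let $b\ge1$, and consider a code with distortion $D$ and parameters $(\xi,s)$ from Theorem 3.1. Let $L\ge2$ and $1\le u\le\min\{1+\max\{P,a\},M\}$. If
$$\Gamma(P,s)-1\le(Lu-1)(1-s/L),\tag{11}$$
then $L^bD\ge\varepsilon/u^b+\rho^2/M^b$.

*Proof:* Put $z=\xi^2P$ and $g=\Gamma(P-z,s)$, and define
$$B=Lu-1,\qquad C=Bs/L,\qquad R=B-C-(g-1).$$
By (3) and (11), $R\ge\omega z\ge0$. In particular, $1\le g\le Lu$. We also have $u\le\omega(1+P)$, $C\le u$ and $C\le B-C$. Therefore
$$R\,[R(1+P)+u(g-1)]\ge zu(R+g-1)=zu(B-C)\ge zC^2.$$
By the inequality of arithmetic and geometric means,
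$$2C\sqrt{zQ}\le RQ+R(1+P)+u(g-1)=RM+u(g-1).$$
Substitute the definition of $R$ and use $M_\xi=M+2\sqrt{zQ}$. With $\tau=u/M\le1$ and $\nu=sM_\xi/(LM)<1$, we obtain
$$(g-1)(1-\tau)\le(Lu-1)(1-\nu).\tag{12}$$

We claim that
$$(g^b-1)(1-\tau^b)\le((Lu)^b-1)(1-\nu^b).\tag{13}$$
If $\tau\ge\nu$, this follows from $g\le Lu$. Otherwise, let $\psi(x)=(x^b-1)/(x-1)$, with $\psi(1)=b$. This function is positive and nondecreasing because $b\ge1$. Multiplying (12) by $\psi(g)\psi(\tau)\le\psi(Lu)\psi(\nu)$ gives (13).

Now take $\eta=\nu^b$ in (4), so that $\eta/(sM_\xi)^b=(LM)^{-b}$. By (13),
$$\frac{1-\eta}{g^b-\eta}\ge\frac{1-\tau^b}{(Lu)^b-\tau^b}=\frac{1-\tau^b}{(Lu)^b\,(1-(LM)^{-b})}.$$
Hence $D\ge(LM)^{-b}+\varepsilon(1-\tau^b)(Lu)^{-b}$, which is the assertion. ∎

**Lemma 4.3:** Let $\delta=1-s$ and $d=1+P+a-\Gamma(P,s)\ge0$. If $d<\min\{P,a\}$, then
$$(P-d)(a-d)\le\delta\,(aP+d).$$

*Proof:* Write $\Gamma=\Gamma(P,s)$. By (2), for all $0\le c<1$,
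$$(\Gamma-s)c^2-2c\sqrt{aPs}+d\ge0.$$
Since $\Gamma-s=P+a-d+\delta>\max\{P,a\}$, we may take $c=\sqrt{aPs}/(\Gamma-s)$. This gives $d(P+a-d+\delta)\ge aP(1-\delta)$, which rearranges to the assertion. ∎

*Proof of Theorem 4.1:* Consider any code, with $s$, $d$ and $\delta$ as above. From (4) with $\eta\to1$ we have $D\ge M_\xi^{-b}\ge(2M)^{-b}$. It remains to show that $2^bD$ is at least one of the two terms inside the minimum in $\bar D$.

Suppose first that $P-d\le a$. Then $\Gamma(P,s)-1\le2a$. With $u=1$ and $L=2(1+a)$, the right side of (11) is at least $1+2a-s\ge2a$. Lemma 4.2 gives
$$2^bD\ge\frac{\varepsilon+\rho^2/M^b}{(1+a)^b}.$$

Suppose next that $P-d>a$. We claim that $a-d\le(P+1)\delta$. This is clear if $d\ge a$. Otherwise Lemma 4.3 applies, and
$$a(a-d)\le(P-d)(a-d)\le\delta\,a(P+1).$$
It follows that
$$\Gamma(P,s)-1\le P+(P+1)\delta\le(P+\tfrac12)(1+\delta)=(1+2P)(1-s/2).$$
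This is (11) with $u=1+P$ and $L=2$, and therefore
$$2^bD\ge\frac{\varepsilon}{(1+P)^b}+\frac{\rho^2}{M^b}.$$
In both cases $2^bD\ge\bar D$.

To see that $2^b$ cannot be reduced, we use the known gap between DF and compress-and-forward (CF). Let $\rho=0$ and $\alpha=1$. Lemma 4.1 gives $D_{hp}\ge(1+P)^{-b}$. CF achieves the rate $\frac12\log\big(1+P+\frac{PQ}{1+2P+Q}\big)$ [12, Ch. 16], and so
$$D_{\min}\le\Big(1+P+\frac{PQ}{1+2P+Q}\Big)^{-b}.$$
Letting $Q\to\infty$ and then $P\to\infty$ drives $D_{hp}/D_{\min}$ to $2^b$. ∎

### C. Side Information at the Destination

In the general model of [3], the destination observes a third sequence $S_3^m$. Suppose that $(S_1,S_2,S_3)$ is jointly Gaussian with a nonsingular covariance matrix. In this subsection only, let $\sigma^2=\mathrm{Var}(S_1|S_3)$, let $\rho$ be the correlation coefficient of $S_1$ and $S_2$ given $S_3$, and let $\varepsilon=1-\rho^2$.

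**Theorem 4.2:** Let $b\ge1$, $A=\max\{P,a\}$ and $J=\min\{1+A,M\}$. Then
$$(4/9)^b\,\hat D\le D_{\min}\le\hat D,\qquad\text{where }\hat D\triangleq\sigma^2\Big(\frac{\varepsilon}{J^b}+\frac{\rho^2}{M^b}\Big).$$

*Proof:* Choose $\gamma\in[0,1]$ with $1+P+\gamma Q=J$. The relay uses power $(1-\gamma)Q$ to send a message of its own at rate $\frac12\log(M/J)$, which is decoded first. The source sends a message at rate $\frac12\log J$. It uses direct transmission if $a\le P$. Otherwise it uses DF with independent inputs, which achieves the rate $\frac12\log\min\{1+a,1+P+\gamma Q\}$ [1].

The two messages carry Gaussian Wyner–Ziv bin indices for $S_2$ and $S_1$, decoded in this order. Such a code of rate $R$ per sample divides the conditional variance by $e^{2R}$ [12, Ch. 11]. The first message leaves $S_1$ with variance $\sigma^2(\varepsilon+\rho^2(J/M)^b)$, and the second divides this by $J^b$. This proves the upper bound.

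For the lower bound, reveal $S_3^m$ to all terminals. The normalized residuals of $S_1$ and $S_2$ given $S_3$ form a source pair as in Section II, independent of $S_3^m$. Lemmas 3.1 and 3.2 hold for this pair with all entropies and estimates conditioned on $S_3^m$, while second moments remain averaged over it. Thus (4) and Lemma 4.2 apply to $D/\sigma^2$.

If $J=M$, the claim follows from $D/\sigma^2\ge(2M)^{-b}$. Otherwise take $u=1+A$ and $L=9/4$. Write $\Gamma(P,s)-1=A+t$, where $t=\min\{P,a\}-d$. If $t>0$, Lemma 4.3 gives $t^2\le\delta(A^2+A)$. In all cases,
$$t\le\sqrt\delta\,(A+\tfrac12)\le(\delta+\tfrac14)(A+\tfrac12).$$
Consequently,
$$A+t\le\tfrac54A+\tfrac{25}{36}+\delta(A+\tfrac59)=(Lu-1)(1-s/L),$$
and Lemma 4.2 completes the proof. ∎

Here the relay forwards a bin index without recovering the quantized source. Requiring it to recover the quantized source, as hpjDF does, can now cost an unbounded factor. Let $S_2$ be independent of $(S_1,S_3)$, and take $P=1$, $Q=a\ge1$ and $\sigma^2=(1+a)^{-b}$. Decoding at the relay requires $1/\sigma_q^2\le(1+a)^b$, so hpjDF has distortion at least $2^{-b-1}\sigma^2$. On the other hand, $\hat D=(1+a)^{-b}\sigma^2$.

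## V. Comparison and Discussion of the Results

We return to the case of no side information at the destination, and first compare the two lower bounds. Let $D_{LB}$ be the infimum over $(\xi,s)$ of the supremum over $\eta$ of the right side of (4). For $\rho=0$, the looseness of the cut-set bound asserted below is known [7], [8].

**Theorem 5.1:** If $b,P,Q,\alpha>0$ and $|\rho|<1$, then $D_{\min}\ge D_{LB}>D_{cs}$.

*Proof:* The function $\Gamma$ is upper semicontinuous, and the right side of (4) is nonincreasing in $g$. The supremum over $\eta$ is therefore lower semicontinuous, and attains its infimum at some $(\xi,s)$. Suppose that this infimum equals $D_{cs}$. Then $\xi$ attains the minimum in (1).

If $\xi<1$, the first term in (1) equals $D_{cs}$, since otherwise a slightly larger $\xi$ would do better. A small $c>0$ in (2) shows that $g<1+(1-\xi^2)(P+a)$. Hence $\eta=0$ gives more than $D_{cs}$, a contradiction.

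If $\xi=1$, then $g=1$, and $\eta\to1$ gives at least $\varepsilon+\rho^2M_1^{-b}$. For $\rho\ne0$ this exceeds both terms in (1). For $\rho=0$ it equals $1>D_{cs}$. This is again a contradiction. ∎

Next, we show that Theorem 4.1 cannot be obtained from the cut-set bound, even if all the parameters of hpjDF are optimized.

**Theorem 5.2:** For $b=1$, the supremum of $D_{hp}/D_{cs}$ over all $P,Q,\alpha\ge0$ and $|\rho|<1$ is exactly $9/4$.

*Proof:* Let $\xi$ attain (1), and put $z=\xi^2P$ and $G=1+P+a$. Then $\varepsilon\le(G-z)D_{cs}$ and $1\le(M+2\sqrt{zQ})D_{cs}$. For $1\le u\le1+P$,
$$2\sqrt{zQ}\le\frac{zQ}{1+P}+1+P\le z\Big(\frac Mu-1\Big)+G.$$
These three inequalities give
$$\frac\varepsilon u+\frac{\rho^2}M=\varepsilon\Big(\frac1u-\frac1M\Big)+\frac1M\le\Big(1+\frac Gu\Big)D_{cs}.$$
Since $1/M\le2D_{cs}$, by Lemma 4.1 it suffices to find $u\in[1,1+P]$ with
$$f(u)\triangleq\frac{(1-\alpha+\alpha u)(1+G/u)}{1+a}\le\frac94 .$$
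We have $f(1)=2+\frac{P-a}{1+a}$ and $f(1+P)=2+\frac a{1+P}$. This settles the cases $\alpha\ge1$ and $a=0$. Otherwise let $u^*=\sqrt{G(1-\alpha)/\alpha}$.

If $1\le u^*\le1+P$, the Cauchy–Schwarz inequality gives
$$(1+a)f(u^*)=\big(\sqrt{1-\alpha}+\sqrt{\alpha G}\big)^2\le\big[(1-\alpha^2)+(1+\alpha)\big]\frac{1+\alpha G}{1+\alpha}.$$
As $1+\alpha G=(1+\alpha)(1+a)$, we get $f(u^*)\le2+\alpha-\alpha^2\le9/4$.

If $u^*>1+P$, put $t=a/(1+P)<\alpha$. Then
$$1>(1+t)(1-\alpha)>\alpha(1+P)=t(1+P)^2/P\ge4t,$$
and so $f(1+P)<9/4$.

If $u^*<1$, then $1-\alpha<1/(G+1)\le1/(2+P)$, and in particular $\alpha>1/2$. Hence
$$\frac{P-a}{1+a}<\frac{2P}{(2+P)^2}\le\frac14,$$
and so $f(1)<9/4$.

For the reverse inequality, take $P=2$, $\alpha=1/2$ and $\varepsilon=4/Q$, and let $Q\to\infty$. The choice $\xi=0$ in (1) gives $D_{cs}\le1/Q$, while Lemma 4.1 gives
$$QD_{hp}\ge(1-o(1))\min_{1\le u\le3}\frac{(1+u)(1+4/u)}4=\frac94-o(1).\qquad∎$$

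The example in the proof of Theorem 4.1 has no side information, and CF recovers the loss there. We now show that the full factor of two can also be gained where the alternatives to hpjDF considered in [2], [3] do not help. These are uncoded transmission and the separation-based and CF-based schemes, which use uncorrelated inputs. The construction uses quantization codewords as channel inputs, an idea due to Lapidoth and Tinguely [13]; see also [14] for the one-helper problem.

**Theorem 5.3:** Let $b=1$, $\alpha=0$, $Q=P>1$ and $\rho=\sqrt{1-P^{-1/2}}$. Then hpjDF, uncoded transmission, and every code with $\langle X_1,X_2\rangle=0$ have distortion at least $1/(1+2P)$. On the other hand, $D_{\min}=(1+o(1))/(4P)$ as $P\to\infty$.

*Proof:* For hpjDF, we have $\chi=1$ and $v\ge w/(w+Q)\ge(1+P)/M$, and so $D\ge v/u\ge1/M$. For uncorrelated inputs, Theorem 3.1 holds with $\xi=0$ and gives $D\ge1/M$. For uncoded inputs $X_j=c_jS_j$, the Cauchy–Schwarz inequality gives
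$$D\ge\frac{1+\varepsilon c_2^2}{1+(\sqrt P+|c_2|)^2}\ge\frac1{1+P+1/\varepsilon}\ge\frac1M.$$

By (1), $D_{\min}\ge1/(1+4P)$. For achievability we use hybrid coding over the multiple access channel [15, Theorem 2, with its Gaussian version in Sec. III]. Let $U_1-S_1-S_2-U_2$ be a Markov chain, and let $X_j$ be a function of $U_j$ that meets its power constraint. That theorem shows that the distortion $\mathrm{Var}(S_1|U_1,U_2)$ is achievable for jointly Gaussian variables if
$$I(U_1;S_1|U_2)<I(U_1;Y|U_2),\qquad I(U_2;S_2|U_1)<I(U_2;Y|U_1),$$
$$I(U_1,U_2;S_1,S_2)<I(U_1,U_2;Y).$$

Fix $0<t<4$. Let $N_1$, $N_2$ and $X_d$ be zero-mean Gaussian variables with variances $1/(tP)$, $P^{-1/4}$ and $P^{7/8}$, independent of each other and of the sources. Put
$$U_1=(S_1+N_1,\,X_d),\quad U_2=S_2+N_2,\quad X_1=c_1(S_1+N_1)+X_d,\quad X_2=c_2U_2 .$$
Choose $c_1,c_2>0$ to meet the power constraints with equality, so that $c_j^2=(1+o(1))P$. We have $\mathrm{Var}(S_1|U_2)\le\varepsilon+P^{-1/4}$ and $\mathrm{Var}(S_2|U_1)\le\varepsilon+1/(tP)$. The values of $e^{2I}$ in the three conditions are then as follows.

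| Condition | Left side | Right side |
|---|---|---|
| First | $O(P^{3/4})$ | at least $P^{7/8}$ |
| Second | $1+o(1)$ | at least $c_2^2P^{-1/4}$ |
| Third | $(t+o(1))P$ | $(4+o(1))P$ |

All three conditions hold for large $P$, and the distortion is at most $1/(tP)$. Letting $t\to4$ completes the proof. ∎

Finally, the guarantee of Theorem 4.1 does not extend to jDF, hybrid jDF or partial jDF used alone. For $\alpha=0$, (10) gives $D\ge v/u^b$. With $\theta=1$ and $\rho=0$ this equals 1, while $D_{\min}\to0$ as $P\to\infty$. With $\gamma=1$ it is at least $(1+P)^{-b}$, while $D_{\min}\to0$ for fixed $P$ as $\rho\to1$ and $Q\to\infty$.

## VI. Conclusion

We have derived a lower bound on the distortion of a Gaussian source sent over a Gaussian relay channel with side information at the relay. For $b\ge1$ and no side information at the destination, the bound shows that the worst-case loss of hpjDF is exactly $2^b$. Two special cases of the scheme, neither of which uses beamforming, suffice for this guarantee. For $b=1$, the worst-case ratio of hpjDF to the cut-set bound is exactly $9/4$. We have not determined the worst-case loss for $b<1$, and we do not claim that the factor $(9/4)^b$ obtained with side information at the destination is the best possible.
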